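# Natural Actor-Critic with Coupled Monte Carlo Batches: Three Batches Attain the Optimal Error Exponent for Smooth Periodic Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-discrepancy sampling speeds up natural actor-critic (NAC) estimators by making trajectories dependent, which forfeits the guarantees available for independent data. We show that the speed-up and those guarantees can be had together. Given a finite horizon and a simulator whose random seeds we control, we couple three batches of $N$ trajectories so that each batch is *exactly* an IID on-policy sample. The plain average over all three is therefore at least as good as one Monte Carlo batch under every convex loss. If the states lie on a torus, with densities bounded above and below, and the Bellman increments have periodic mixed smoothness $\alpha$, the variance of this average is $N^{-1-2\alpha}$ up to logarithms. For integer $\alpha$, no randomized method has a better exponent. Three batches are necessary: two cannot improve on $N^{-2}$ for any bounded statistic with nonzero skewness. Two batches do reach $N^{-2}$ up to logarithms when $\alpha\ge1/2$, and also on finite Markov decision processes simulated by inversion. We deduce NAC error bounds in the Fisher norm that need no small discount factor. The coupling uses no extra simulator calls. Its arithmetic cost is polynomial in $N$ for fixed $\alpha$, but large.

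## 1 Introduction

Natural actor-critic methods (Kakade, 2001; Peters et al., 2005) obtain an update direction by solving a linear system estimated from trajectories. This places two demands on the sampler. The entries of the system should have small variance, and the estimated matrix should be well conditioned with high probability. Monte Carlo (MC) sampling meets the second demand through matrix concentration (Tropp, 2012), but its variance decays only as $N^{-1}$.

Randomized quasi-Monte Carlo (RQMC) addresses the first demand. For integrands of mixed smoothness $\alpha$, scrambled nets and their higher-order versions have variance $N^{-1-2\alpha}$ up to logarithms (Owen, 1997; Dick, 2011). The exponent is optimal (Bakhvalov, 1959; Novak, 1988). Arnold et al. (2022) brought RQMC to policy gradients. Results for independent samples, however, do not automatically carry over to such point sets. On a lattice, for example, aliasing can make a Gram matrix singular at sample sizes far beyond those that MC needs (Kämmerer et al., 2012).

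For Markov chains, the standard construction is Array-RQMC, which sorts parallel copies of the chain before assigning their seeds. Known rates, each under its own hypotheses, include $N^{-3/2}$ for monotone scalar chains (L'Ecuyer et al., 2008), $o(N^{-1})$ under Hilbert sorting (Gerber & Chopin, 2015), $N^{-1-4/(p(p+4))}$ in state dimension $p\ge2$ with a special point set (Li et al., 2022), and $N^{-4/3}$ for scalar Metropolis–Hastings (Du et al., 2026). Ho & Owen (2026) review the gap between these bounds and experiments. Our starting point is the paper of Anonymous (n.d.), which combines Array-RQMC with NAC and states the rate $(\log N)^{2d}/N^2$ for finite Markov decision processes (MDPs). Its Lemma 12 applies a bound for the average over a net to single points of the net, so we do not rely on that result.

Two other lines of work start from IID points. Discarding or moving some of the points yields low-discrepancy sets, with squared errors of order $N^{-2}$ up to logarithms (Dwivedi et al., 2019; Bansal & Jiang, 2025; Ezeunala et al., 2026; Smirnov & Vershynin, 2026). The output is then no longer IID. Classical antithetic sampling does pool a few IID samples (Hammersley & Morton, 1956; Craiu & Meng, 2005). It couples them point by point, and in general improves only the constant in $N^{-1}$.

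### 1.1 Our Contribution

We ask how accurate a union of $m$ exactly IID batches can be when the batches are coupled as wholes. For periodic models of integer mixed smoothness $\alpha\ge1$, with state densities bounded above and below (Assumption 2), we determine the answer up to logarithms.

| Number of batches | Best worst-case variance |
|---|---|
| $1$ | $N^{-1}$ |
| $2$ | $N^{-2}$ |
| $3$ | $N^{-1-2\alpha}$, optimal among all randomized methods |

The upper bounds are in Theorem 8, and the obstruction for two batches is Theorem 2. To our knowledge, the last row is new even for ordinary integration. There it says that an equal-weight cubature rule with the optimal exponent can be a union of three IID uniform samples.

The rates follow from an oracle inequality that holds on any measurable state space, with constants independent of the horizon (Theorem 7). It also gives $N^{-2}$ up to logarithms on finite MDPs simulated by inversion (Theorem 9). For NAC with bounded features, the IID property controls the matrix inversion and the coupling controls the remaining error (Theorem 10).

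The construction lets the seeds diffuse on the torus. Within each batch they move independently. Across batches, the moves are correlated so that the noise entering selected Fourier modes cancels, and heat flow then damps those modes.

Several ingredients have precedents. Three Gaussian variables can be coupled to have zero sum under a triangle inequality; see Wang & Wang (2016). Eldan et al. (2020) compare sums of independent vectors through the instantaneous covariances of martingale embeddings, and our two-batch rule uses their square-root coupling. For a single scalar seed, two-batch cancellation can also be derived from Komlós et al. (1975). Conditionally standard Gaussian increments appear in Song's lemma in Hua et al. (2026), whose theorem on sums of Gaussian vectors also needs three terms rather than two. Our leverage condition is of the kind used by Bach (2017), and the ridge form of our bound resembles that of Harshaw et al. (2024).

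## 2 Background

We consider an MDP with measurable state and action spaces $\mathcal S$ and $\mathcal A$, a fixed initial state $s_0$, a policy $\pi_\theta$ and a finite horizon $T$. We identify $[0,1)^d$ with the torus $\mathbb T^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and we take $N\ge2$ throughout.

**Assumption 1.** At each time $t$, we supply a seed $u_t\in\mathbb T^d$ to a simulator. It returns $a_t=\Gamma_\theta(s_t,u_t)$ and $s_{t+1}=\Lambda_\theta(s_t,u_t)$, where both maps are measurable. IID uniform seeds produce an on-policy trajectory.

Let $\nu_t$ be the law of $s_t$, and let $\|\cdot\|_t$ be the norm of $L^2(\nu_t\otimes du)$. An *additive statistic* has the form $F=\sum_{t<T}f_t(s_t,u_t)$, with bounded measurable real $f_t$. Returns are of this form, as are all entries of the NAC system. Set $V_T=0$ and define

$$V_t(s)=\int\big[f_t(s,u)+V_{t+1}(\Lambda_\theta(s,u))\big]\,du,\qquad g_t(s,u)=f_t(s,u)+V_{t+1}(\Lambda_\theta(s,u))-V_t(s).$$

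We call the functions $g_t$ the *Bellman increments* of $F$. They satisfy

$$F-\mathbb EF=\sum_{t<T}g_t(s_t,u_t),\qquad \int g_t(s,u)\,du=0. \tag{1}$$

For an integer vector $k$, let $\Pi(k)=\prod_i\max(1,|k_i|)$. A function $g$ on a torus, with Fourier coefficients $\hat g(k)$, has mixed Sobolev norm given by $\|g\|_{H^\alpha}^2=\sum_k\Pi(k)^{2\alpha}|\hat g(k)|^2$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_i$ be independent centered $J\times J$ matrices with $\|X_i\|\le B$. Suppose that $\|\sum_i\mathbb EX_iX_i^\top\|$ and $\|\sum_i\mathbb EX_i^\top X_i\|$ are at most $\sigma^2$. Then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le 2J\exp\Big(-\frac{x^2/2}{\sigma^2+Bx/3}\Big). \tag{2}$$

## 3 Coupled Monte Carlo Batches

An *$m$-batch array* consists of $m$ batches of $N$ trajectories on one probability space, such that the $NT$ seeds of each batch are IID uniform. Different batches may depend on each other in any way. For a trajectory statistic $F$, we write $\widehat F$ for its average over all $mN$ trajectories and $\widehat F^{\rm MC}$ for its average over one batch.

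Every such array inherits the guarantees of MC in the following sense.

**Lemma 1.** *Let $F$ be an integrable vector-valued statistic, not necessarily additive. For every $m$-batch array, $\mathbb E\widehat F=\mathbb EF$. For every convex function $\Phi$ and every closed convex set $\mathcal C$,*

$$\mathbb E\,\Phi(\widehat F)\le\mathbb E\,\Phi(\widehat F^{\rm MC}),\qquad \mathbb P(\widehat F\notin\mathcal C)\le m\,\mathbb P(\widehat F^{\rm MC}\notin\mathcal C).$$

*Proof.* The vector $\widehat F$ is the mean of $m$ vectors, each distributed as $\widehat F^{\rm MC}$. Apply linearity, Jensen's inequality and the union bound. ∎

Thus matrix concentration bounds and uniform deviation bounds for $N$ independent trajectories apply to the pooled average. At equal simulation budget, its variance is at most $m$ times that of MC.

The next result shows that skewness limits what two batches can achieve.

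**Theorem 2.** *Let the real statistic $F$ have third and fourth central moments $\mu_3$ and $\mu_4$, with $0<\mu_4<\infty$. Every two-batch array, even one designed for $F$, satisfies*

$$\operatorname{Var}\widehat F\ge\frac{\mu_3^2}{27\mu_4N^2}.$$

*Proof.* Let $X$ and $Y$ be the centered sums over the two batches. Each has third moment $N\mu_3$ and fourth moment at most $3N^2\mu_4$. Since $X^3+Y^3=(X+Y)(X^2-XY+Y^2)$, the Cauchy–Schwarz inequality gives

$$2N|\mu_3|\le\|X+Y\|_{L^2}\cdot3\sqrt{3N^2\mu_4}.$$

Now use $\operatorname{Var}\widehat F=\|X+Y\|_{L^2}^2/(4N^2)$. ∎

Smoothness does not remove this obstruction. For instance, $F=\cos2\pi u+\cos4\pi u$ has $\mu_3=3/4$.

### 3.1 The Algorithm

Fix a time $t$, which we omit from the notation when possible. A *dictionary* has two parts. The first is a finite nonempty set $K\subset\mathbb Z^d\setminus\{0\}$ containing at most one member of each pair $\pm k$. The second is a family of measurable state features $\chi_k:\mathcal S\to\mathbb R^{J_k}$ with $\sum_{k\in K}|\chi_k(s)|^2\le1$. Put $J=2\sum_kJ_k$ and

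$$\omega_k(s,u)=\begin{pmatrix}\chi_k(s)\cos2\pi k^\top u\\ \chi_k(s)\sin2\pi k^\top u\end{pmatrix},\qquad \omega_k^\perp(s,u)=\begin{pmatrix}-\chi_k(s)\sin2\pi k^\top u\\ \chi_k(s)\cos2\pi k^\top u\end{pmatrix}.$$

Stack the blocks $\omega_k$ into $\omega(s,u)\in\mathbb R^J$. Stack the blocks $\omega_k^\perp k^\top/|k|$ into a $J\times d$ matrix $H(s,u)$. Let $D$ be the diagonal matrix equal to $2\pi|k|$ on block $k$. The Jacobian of $\omega$ in $u$ is then $DH$.

Define the covariance and the leverage of the dictionary under $\nu_t\otimes du$ by

$$\Sigma=\mathbb E\,\omega\omega^\top,\qquad \ell(\lambda)=\operatorname{ess\,sup}\ \omega^\top(\Sigma+\lambda I)^{-1}\omega\le1/\lambda.$$

Integration in $u$ removes the off-diagonal blocks of both $\omega\omega^\top$ and $HH^\top$. In both cases it leaves $\frac12\operatorname{diag}(\chi_k\chi_k^\top,\chi_k\chi_k^\top)$ on block $k$. Hence

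$$\mathbb EHH^\top=\Sigma,\qquad \operatorname{tr}H^\top H=|\omega|^2\le1,\qquad \operatorname{tr}H^\top(\Sigma+\lambda I)^{-1}H=\omega^\top(\Sigma+\lambda I)^{-1}\omega. \tag{3}$$

Choose a tolerance $0<\epsilon\le1/N$, and set

$$L=\log(6J/\epsilon),\qquad h=\epsilon/\|D\|^4,\qquad n_*=\lceil h^{-1}\log(3/\epsilon)\rceil.$$

Let $s_{j,i}$ and $u_{j,i}$ be the current state and a provisional seed of copy $i$ in batch $j$. Form

$$H_j=[H(s_{j,1},u_{j,1})\ \cdots\ H(s_{j,N},u_{j,N})],\qquad M_j=H_jH_j^\top,\qquad A_j=M_j+\rho I.$$

The ridge $\rho>0$ and auxiliary Gaussian vectors $\zeta_j\in\mathbb R^J$ are chosen as follows.

**Three batches.** Reading indices modulo 3, set

$$\rho=N\epsilon+\max\big\{0,\ \max_j\lambda_{\max}(M_j-M_{j+1}-M_{j+2})\big\}.$$

The matrices $\frac12(A_{j+1}+A_{j+2}-A_j)$ are then positive semidefinite. Draw independent centered Gaussian vectors $\eta_j$ with these covariances, and put $\zeta_j=\eta_{j+1}-\eta_{j+2}$.

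**Two batches.** Set $\rho=20L$. Draw $\xi\sim\mathcal N(0,I_J)$, and put $\zeta_1=A_1^{1/2}\xi$ and $\zeta_2=-A_2^{1/2}\xi$.

In both cases, draw further independent vectors $\xi_j\sim\mathcal N(0,I_{Nd})$ and define

$$z_j=H_j^\top A_j^{-1}\zeta_j+\big(I-H_j^\top A_j^{-1}H_j\big)^{1/2}\xi_j. \tag{4}$$

The square root exists because $H_jH_j^\top\preceq A_j$.

**Lemma 3.** *For fixed $H_1,\dots,H_m$, each $z_j$ has law $\mathcal N(0,I_{Nd})$. Moreover, $\operatorname{Cov}(\sum_jH_jz_j)\preceq RI$, where*

$$R=9\rho\quad(m=3),\qquad R=\big(\|A_1^{1/2}-A_2^{1/2}\|+2\sqrt\rho\big)^2\quad(m=2).$$

*Proof.* In both constructions $\operatorname{Cov}\zeta_j=A_j$. For $m=3$, this follows by adding the covariances of $\eta_{j+1}$ and $\eta_{j+2}$. The two independent terms of (4) therefore have covariances that sum to $I$.

Since $M_jA_j^{-1}-I=-\rho A_j^{-1}$, we have

$$\operatorname{Cov}(H_jz_j-\zeta_j)=\rho^2A_j^{-1}+M_j-M_jA_j^{-1}M_j=\rho^2A_j^{-1}+\rho M_jA_j^{-1}=\rho I.$$

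Finally, $\sum_j\zeta_j$ equals $0$ for $m=3$ and $(A_1^{1/2}-A_2^{1/2})\xi$ for $m=2$. Apply Minkowski's inequality in each fixed direction. ∎

---

**Algorithm 1: Coupled batches, $m\in\{2,3\}$**

Start all $mN$ copies at $s_0$. For $t=0,\dots,T-1$, using a dictionary fixed in advance for time $t$:

1. Draw fresh independent uniform seeds $u^0_{j,i}$.
2. For $n=0,\dots,n_*-1$, form the matrices $H_j$ from the current states and the seeds $u^n_{j,i}$. Draw $z_j=(z_{j,1},\dots,z_{j,N})$ by (4) with fresh randomness, and set $u^{n+1}_{j,i}=u^n_{j,i}+\sqrt h\,z_{j,i}\pmod1$.
3. Advance each copy by one simulator call with the seed $u^{n_*}_{j,i}$.

---

The algorithm uses only the observed states and the dictionary. It does not need the transition probabilities, the matrix $\Sigma$ or the statistic being estimated. Let $\mathcal F_t$ be generated by all randomness drawn before time $t$.

**Theorem 4.** *Under Assumption 1, for every $t$, $j$ and $n$, the seeds $(u^n_{j,i})_{i\le N}$ are IID uniform and independent of $\mathcal F_t$. Consequently, Algorithm 1 produces an $m$-batch array, and the pairs $(s_{j,i},u^n_{j,i})_{i\le N}$ are IID with law $\nu_t\otimes du$.*

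*Proof.* The first claim holds for $n=0$. By Lemma 3, the conditional law of $z_j$, given everything drawn before the current inner step, is always $\mathcal N(0,I)$. So $z_j$ is independent of those draws. An independent shift preserves the uniform law on $\mathbb T^{Nd}$, which proves the first claim by induction on $n$.

The states at time $t$ and all earlier seeds are $\mathcal F_t$-measurable. The remaining claims follow by induction on $t$. ∎

**Remark 1.** Theorem 4 is exact for any step size. The choice of $h$ affects only how well the batches cancel one another.

## 4 Natural Actor-Critic with Coupled Batches

### 4.1 Variance Analysis

We first show that the inner loop damps the pooled dictionary sum $\Omega^n=\sum_{j,i}\omega(s_{j,i},u^n_{j,i})$. Let $R^n$ be the value of $R$ at inner step $n$.

**Lemma 5.** *If $\mathbb ER^n\le\bar R$ for all $n$, then every fixed $y\in\mathbb R^J$ satisfies*

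$$\|y^\top\Omega^{n_*}\|_{L^2}\le\big(\sqrt{2\bar R}+2\sqrt{N\epsilon}\big)|y|.$$

*Proof.* Put $P=\exp(-hD^2/2)$. For a single copy, define

$$e=\omega(s,u+\sqrt hz)-P\omega(s,u)-\sqrt hDH(s,u)z.$$

Identify block $k$ of $\omega$ with the complex vector $\chi_k(s)\exp(2\pi\mathrm ik^\top u)$. Block $k$ of $e$ is this vector multiplied by

$$\exp(\mathrm i\vartheta)-\mathbb E\exp(\mathrm i\vartheta)-\mathrm i\vartheta,\qquad \vartheta=2\pi\sqrt h\,k^\top z\sim\mathcal N(0,4\pi^2|k|^2h).$$

This factor is centered. Its second moment is at most

$$\mathbb E|\exp(\mathrm i\vartheta)-1-\mathrm i\vartheta|^2\le\tfrac14\mathbb E\vartheta^4\le h^2\|D\|^4=h\epsilon.$$

Given the past, the vectors $e$ within one batch are independent. Their sum $e^n$ over all copies is therefore a martingale difference with $\mathbb E|e^n|^2\le9Nh\epsilon$.

Let $Y^n=\sum_jH_jz_j$ at step $n$. This is also a martingale difference. Iterating $\Omega^{n+1}=P\Omega^n+\sqrt hDY^n+e^n$ gives

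$$\Omega^{n_*}=P^{n_*}\Omega^0+\sum_{n<n_*}P^{n_*-1-n}\sqrt hDY^n+\sum_{n<n_*}P^{n_*-1-n}e^n. \tag{5}$$

We bound the three terms using $\|P\|^2\le\exp(-4\pi^2h)$, the relation $4\pi^2h\le h\|D\|^2\le1$, and the inequality $x/(1-\exp(-x))\le2$ on $(0,1]$.

The first term of (5) has mean squared norm at most $3N\exp(-4\pi^2hn_*)\le N\epsilon$. The third has mean squared norm at most

$$\frac{9Nh\epsilon}{1-\exp(-4\pi^2h)}\le\frac{18N\epsilon}{4\pi^2}\le N\epsilon.$$

By Lemma 3, the inner product of $y$ with the second term has second moment at most

$$\bar R\sum_{n\ge0}h|DP^ny|^2=\bar R\sum_{i=1}^Jy_i^2\frac{hD_{ii}^2}{1-\exp(-hD_{ii}^2)}\le2\bar R|y|^2.$$

Minkowski's inequality completes the proof. ∎

It remains to bound $\bar R$. Each batch is IID at every inner step, so each matrix $M_j$ concentrates, regardless of how the batches depend on one another.

**Lemma 6.** *The following bounds hold at every inner step.*

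*(a) If $m=3$, $\lambda\ge\epsilon$ and $20L\,\ell(\lambda)\le N$, then $\mathbb ER^n\le27N\lambda$.*

*(b) If $m=2$, then $\mathbb ER^n\le CL(\log N)^2$ for an absolute constant $C$.*

*Proof.* Define

$$\Delta_j(\lambda)=(\Sigma+\lambda I)^{-1/2}(M_j/N-\Sigma)(\Sigma+\lambda I)^{-1/2}.$$

By Theorem 4 and (3), this is the centered average of $N$ IID matrices that lie between $0$ and $\ell(\lambda)I$ and have mean at most $I$. Inequality (2), with $B=\sigma^2=\ell(\lambda)/N$, gives

$$\mathbb P(\|\Delta_j(\lambda)\|\ge x)\le2J\exp\Big(-\frac{9Nx^2}{20\,\ell(\lambda)}\Big),\qquad0<x\le\tfrac13. \tag{6}$$

(a) By (6), with probability at least $1-\epsilon$, all three matrices $\Delta_j(\lambda)$ have norm at most $1/3$. On that event,

$$M_j-M_{j+1}-M_{j+2}\preceq-N\Sigma+3\cdot\tfrac13N(\Sigma+\lambda I)=N\lambda I.$$

Off that event, we use $0\preceq M_j\preceq NI$. Hence $\mathbb E\rho\le N\lambda+2N\epsilon\le3N\lambda$.

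(b) Put $\lambda_0=20L/N$ and $X=M_j/N$. Since $\ell(\lambda_0)\le1/\lambda_0$, the event $\mathcal G=\{\|\Delta_j(\lambda_0)\|\le1/3\}$ has probability at least $1-1/N$.

For $\lambda\ge\lambda_0$, the matrix $\Delta_j(\lambda)$ is obtained by multiplying $\Delta_j(\lambda_0)$ on both sides by a contraction. On $\mathcal G$, its norm is thus at most $1/3$, and

$$\|(\Sigma+\lambda I)^{-1}-(X+\lambda I)^{-1}\|\le\frac{3\|\Delta_j(\lambda)\|}{2\lambda}.$$

The scalar identity $\sqrt x=\pi^{-1}\int_0^\infty\mu^{-1/2}x(x+\mu)^{-1}d\mu$ yields

$$U_j:=(X+\lambda_0I)^{1/2}-(\Sigma+\lambda_0I)^{1/2}=\frac1\pi\int_{\lambda_0}^\infty\sqrt{\lambda-\lambda_0}\,\big[(\Sigma+\lambda I)^{-1}-(X+\lambda I)^{-1}\big]\,d\lambda.$$

Therefore $\|U_j\|\le\int_{\lambda_0}^\infty\lambda^{-1/2}\|\Delta_j(\lambda)\|\,d\lambda$ on $\mathcal G$.

Integrating the tail bound (6) gives

$$\mathbb E\big[\|\Delta_j(\lambda)\|^2\mathbf 1_{\mathcal G}\big]\le\frac{20(1+\log2J)}{9N\lambda}\le\frac{9L}{4N\lambda}.$$

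We use this estimate for $\lambda\le N^2\lambda_0$, and the deterministic bound $\|\Delta_j(\lambda)\|\le1/\lambda$ for larger $\lambda$. Off $\mathcal G$, we use $\|U_j\|\le1$, which holds because $X$ and $\Sigma$ lie between $0$ and $I$. Minkowski's inequality gives

$$\big(N\,\mathbb E\|U_j\|^2\big)^{1/2}\le3\sqrt L\log N+2.$$

Since $A_1^{1/2}-A_2^{1/2}=\sqrt N(U_1-U_2)$ and $\rho=20L$, the claim follows. ∎

We now restore the time index and state the general variance bound.

**Theorem 7.** *Under Assumption 1, run Algorithm 1 with dictionaries $\omega_0,\dots,\omega_{T-1}$. Every additive statistic satisfies*

$$\operatorname{Var}\widehat F\le\frac1N\sum_{t<T}\ \inf_y\Big(\|g_t-y^\top\omega_t\|_t+\sqrt{10\lambda_t}\,|y|\Big)^2 \tag{7}$$

*in each of the following cases.*

*(a) There are three batches, and $\lambda_t\ge\epsilon$ satisfies $20L_t\,\ell_t(\lambda_t)\le N$. The choice $\lambda_t=20L_t/N$ is always allowed.*

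*(b) There are two batches, and $\lambda_t=CL_t(\log N)^2/N$ for a suitable absolute constant $C$.*

*Proof.* Let $\bar g_t$ be the average of $g_t(s_t,u_t)$ over all copies. By (1) and Theorem 4, we have $\widehat F-\mathbb EF=\sum_t\bar g_t$ and $\mathbb E[\bar g_t\mid\mathcal F_t]=0$. Thus $\operatorname{Var}\widehat F=\sum_t\mathbb E\bar g_t^2$.

Fix $t$ and $y$. The function $g_t-y^\top\omega_t$ is centered. By Lemma 1, its pooled average has $L^2$ norm at most $\|g_t-y^\top\omega_t\|_t/\sqrt N$.

The pooled average of $y^\top\omega_t$ is $y^\top\Omega^{n_*}/(mN)$. In case (a), Lemmas 5 and 6 bound its $L^2$ norm by

$$\frac{\sqrt{54}+2}{3}\sqrt{\frac{\lambda_t}N}\,|y|\le\sqrt{\frac{10\lambda_t}N}\,|y|.$$

In case (b), they give the same final bound once $C$ is large enough. Adding the two contributions proves (7). ∎

The right side of (7) is comparable to the loss of an ideal ridge regression of each Bellman increment on the dictionary, although no regression is performed. With two batches, the ridge $\lambda_t$ stays above $1/N$. With three, it can be as small as the tolerance $\epsilon$ whenever the leverage is at most $N/(20L_t)$. This difference produces the higher-order rates.

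### 4.2 Convergence Rates

**Assumption 2.** The state space is $\mathbb T^p$. There is $c\in(0,1]$ such that, for $1\le t<T$, the law $\nu_t$ has a density between $c$ and $1/c$. For some $\alpha>0$,

$$\mathcal B_\alpha^2:=\|g_0(s_0,\cdot)\|_{H^\alpha(\mathbb T^d)}^2+\sum_{1\le t<T}\|g_t\|_{H^\alpha(\mathbb T^{p+d})}^2<\infty.$$

**Remark 2.** Suppose that states and actions lie on tori, and that the policy and transition densities are positive and $C^\infty$ in all variables. Sampling one coordinate at a time by its inverse conditional distribution function gives smooth maps of tori $\Gamma_\theta$ and $\Lambda_\theta$. For smooth $f_t$, backward induction shows that each $g_t$ is smooth. Each $\nu_t$ with $t\ge1$ is a mixture of transition densities, so it is bounded above and below. Assumption 2 then holds for every $\alpha$.

**Theorem 8.** *Under Assumptions 1 and 2, the dictionaries and tolerance can be chosen, depending only on $m,N,\alpha,c,p,d$, so that*

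$$\operatorname{Var}\widehat F\le C\,\mathcal B_\alpha^2\,\frac{(\log N)^{2\alpha(p+d)}}{N^{1+2\alpha}}\qquad\text{for }m=3,$$

$$\operatorname{Var}\widehat F\le C\,\mathcal B_{1/2}^2\,\frac{(\log N)^{p+d+3}}{N^2}\qquad\text{for }m=2\text{ and }\alpha\ge\tfrac12.$$

*The constant $C$ depends only on $\alpha,c,p,d$.*

*Proof.* We treat $t\ge1$. For $t=0$, the same argument applies with the state variables omitted.

For $Q\ge1$, the hyperbolic cross $\mathcal H_Q=\{(l,k)\in\mathbb Z^p\times\mathbb Z^d:\Pi(l,k)\le Q\}$ has at most $CQ(1+\log Q)^{p+d-1}$ elements. Let $g^Q$ be the Fourier projection of $g_t$ onto it. Then

$$\|g_t-g^Q\|_t^2\le c^{-1}Q^{-2\alpha}\|g_t\|_{H^\alpha}^2. \tag{8}$$

By (1), $g^Q$ has no terms with $k=0$.

Let $K$ contain one member of each pair $\pm k\ne0$ with $\Pi(k)\le Q$. For $k\in K$, list the constant function $1$, together with $\sqrt2\cos2\pi l^\top s$ and $\sqrt2\sin2\pi l^\top s$ for each pair $\pm l\ne0$ such that $(l,k)\in\mathcal H_Q$. We take $\chi_k$ to be a rescaling of this list, so that $g^Q=y^\top\omega$ for some $y$.

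*Three batches.* Scale every entry by $|\mathcal H_Q|^{-1/2}$. Then $|\omega|\le1$ and $J\le|\mathcal H_Q|$. Under Lebesgue measure, $\omega$ has covariance $I/(2|\mathcal H_Q|)$. The lower bound on the density therefore gives

$$\ell(\lambda)\le2|\mathcal H_Q|/c\quad\text{for all }\lambda>0.$$

Parseval's identity gives $|y|^2\le2|\mathcal H_Q|\,\|g_t\|_{H^\alpha}^2$.

Take $\lambda=\epsilon=N^{-1-2\alpha}$ and $Q=c'N/(\log N)^{p+d}$. For a small enough constant $c'$, we have $|\mathcal H_Q|\le N$, $L\le(2\alpha+5)\log N$ and $20L\,\ell(\lambda)\le N$. In addition, $\lambda|y|^2\le2N^{-2\alpha}\|g_t\|_{H^\alpha}^2$. Combining (7) and (8) proves the first bound.

If this choice gives $Q<1$, then $N$ is bounded by a constant. In that case (7) with $y=0$ and any dictionary suffices.

*Two batches.* Take $Q=N$ and $\epsilon=1/N$. Scale the entries of frequency $(l,k)$ by $(W\Pi(l,k))^{-1/2}$, where

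$$W=\sum_{(l,k)\in\mathcal H_N}\Pi(l,k)^{-1}\le(3+2\log N)^{p+d}.$$

Then $|\omega|\le1$, $L\le C\log N$ and $|y|^2\le2W\|g_t\|_{H^{1/2}}^2$. Apply Theorem 7(b), together with (8) at smoothness $1/2$. ∎

These exponents are sharp already for $T=1$. For integer $\alpha\ge1$, every randomized algorithm that uses $n$ function values has worst-case mean squared error at least $c_\alpha n^{-1-2\alpha}$ on the unit ball of $H^\alpha(\mathbb T)$ (Bakhvalov, 1959; Novak, 1988). That ball embeds isometrically in $H^\alpha(\mathbb T^d)$. Theorem 2 supplies the lower bound for two batches, and one batch has variance exactly $\operatorname{Var}(F)/N$. This establishes the table in Section 1.1.

We turn to finite MDPs, where the simulator is discontinuous and some states may be visited very rarely. Let $\hat g_t(s,k)$ be the Fourier coefficients of $g_t(s,\cdot)$, and put

$$\mathcal V_t(s)=\sup_{k\ne0}\Pi(k)\,|\hat g_t(s,k)|.$$

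The indicator of a box has Fourier coefficients of modulus at most $1/\Pi(k)$. If finitely many actions and states are sampled by inversion, then $g_t(s,\cdot)$ is a finite linear combination of such indicators. Hence $\mathcal V_t(s)<\infty$.

**Theorem 9.** *Suppose that Assumption 1 holds and $\mathcal S$ is finite. There is a dictionary, depending only on $\mathcal S$, $d$ and $N$, for which three batches with $\epsilon=1/N$ give*

$$\operatorname{Var}\widehat F\le C_d\,\frac{(\log N)^{2d}\log(N|\mathcal S|)}{N^2}\sum_{t<T}\sum_{s\in\mathcal S}\mathcal V_t(s)^2$$

*for every additive statistic. Two batches give the same bound with an extra factor $(\log N)^2$.*

*Proof.* Let $K$ contain one member of each pair $\pm k\ne0$ with $\max_i|k_i|\le N$. Put $W=\sum_{k\in K}1/\Pi(k)\le(3+2\log N)^d$. Let $\chi_k(s)$ be the coordinate vector of $s$ in $\mathbb R^{\mathcal S}$, divided by $\sqrt{W\Pi(k)}$. Then $|\omega|=1$ and $L\le C_d\log(N|\mathcal S|)$.

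The Fourier series of $g_t$, truncated to $K\cup(-K)$, equals $y^\top\omega$ with

$$|y|^2=4W\sum_s\sum_{k\in K}\Pi(k)|\hat g_t(s,k)|^2\le4W^2\sum_s\mathcal V_t(s)^2.$$

The squared truncation error is at most

$$\max_s\mathcal V_t(s)^2\sum_{\max_i|k_i|>N}\Pi(k)^{-2}\le\frac{2d\,5^{d-1}}N\max_s\mathcal V_t(s)^2.$$

Apply Theorem 7, taking $\lambda_t=20L/N$ when $m=3$. ∎

Thus, with a different sampler, the rate proposed by Anonymous (n.d.) holds up to one logarithm. No ergodicity or lower bound on visitation probabilities is needed.

### 4.3 Analysis of Natural Actor-Critic

Let $\psi=\nabla_\theta\log\pi_\theta$ be the score, $\phi$ the critic features and $r$ the reward. For $\gamma\in[0,1)$, put $c_t=(1-\gamma)\gamma^t$ and

$$x_t=\begin{pmatrix}\psi(s_t,a_t)\\ \phi(s_t)\end{pmatrix}\in\mathbb R^q,\qquad \tilde x_t=\begin{pmatrix}0\\ \phi(s_t)\end{pmatrix}\quad(t<T),\qquad \tilde x_T=0.$$

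The NAC system truncated at horizon $T$ is $\Xi\bar w=b$, where

$$\Xi=\mathbb E\sum_{t<T}c_tx_t(x_t-\gamma\tilde x_{t+1})^\top,\qquad b=\mathbb E\sum_{t<T}c_t\,r(s_t,a_t)\,x_t.$$

The first block $w$ of $\bar w$ is the update direction. We write $\widehat w$ for the first block of $\widehat\Xi^{-1}\widehat b$, where $\widehat\Xi$ and $\widehat b$ are the pooled averages.

**Assumption 3.** The reward and features are bounded, $\mathbb E[\psi(s_t,a_t)\mid s_t]=0$, and $\Xi_1=\mathbb E\sum_{t<T}c_tx_tx_t^\top$ is positive definite.

The matrix $\Xi_1$ is then block diagonal, and its first block is the Fisher matrix $G$. Let $\|y\|_G^2=y^\top Gy$, and let $\kappa$ be an almost sure bound on $x_t^\top\Xi_1^{-1}x_t$ for all $t<T$.

**Theorem 10.** *Under Assumptions 1 and 3, the matrix $\Xi$ is invertible for every $\gamma\in[0,1)$. Define the vector of additive statistics*

$$Z=\Xi_1^{-1/2}\sum_{t<T}c_tx_t\big(r(s_t,a_t)+(\gamma\tilde x_{t+1}-x_t)^\top\bar w\big).$$

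*Let $\delta\in(0,1)$, and consider an $m$-batch array with $m\le3$ and*

$$N\ge\frac{140\,\kappa}{(1-\gamma)^2}\log\frac{6q}\delta.$$

*There is an event $\mathcal E$ of probability at least $1-\delta$ on which $\widehat\Xi$ is invertible, and*

$$\mathbb E\big[\|\widehat w-w\|_G^2\,\mathbf 1_{\mathcal E}\big]\le\frac{16}{(1-\gamma)^2}\sum_{i=1}^q\operatorname{Var}\widehat Z_i\le\frac{16\,\mathbb E|Z|^2}{(1-\gamma)^2N}.$$

*For Algorithm 1, each term $\operatorname{Var}\widehat Z_i$ also obeys Theorem 7. It obeys Theorem 8 or Theorem 9 under the hypotheses and dictionaries of those theorems.*

*Proof.* Multiplication by the block diagonal matrix $\Xi_1^{-1/2}$ preserves the form of $x_t$ and $\tilde x_t$. We may therefore assume that $\Xi_1=I$, so that $|x_t|^2\le\kappa$ and $|\tilde x_t|^2\le\kappa$.

For a unit vector $y$, the relation $\gamma c_t=c_{t+1}$ gives

$$\mathbb E\sum_{t<T}c_t(\gamma\,y^\top\tilde x_{t+1})^2\le\gamma\,\mathbb E\sum_{t<T}c_t(y^\top\tilde x_t)^2\le\gamma. \tag{9}$$

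By the Cauchy–Schwarz inequality, $y^\top\Xi y\ge1-\sqrt\gamma\ge(1-\gamma)/2$. Hence $\Xi$ is invertible.

Put $x_t'=x_t-\gamma\tilde x_{t+1}$. One trajectory contributes the matrix $X=\sum_tc_tx_tx_t'^\top$, which has norm at most $2\kappa$. Since $\sum_tc_t\le1$, Jensen's inequality and (9) give

$$\mathbb EXX^\top\preceq4\kappa\,\mathbb E\sum_tc_tx_tx_t^\top=4\kappa I,\qquad \mathbb EX^\top X\preceq\kappa\,\mathbb E\sum_tc_tx_t'x_t'^\top\preceq4\kappa I.$$

Apply (2) to one batch with $B=\sigma^2=4\kappa/N$. The condition on $N$ yields

$$\mathbb P\big(\|\widehat\Xi^{\rm MC}-\Xi\|>(1-\gamma)/4\big)\le\delta/3.$$

By Lemma 1, the event $\mathcal E=\{\|\widehat\Xi-\Xi\|\le(1-\gamma)/4\}$ has probability at least $1-\delta$. On $\mathcal E$, we have $\|\widehat\Xi^{-1}\|\le4/(1-\gamma)$ and

$$\widehat\Xi^{-1}\widehat b-\bar w=\widehat\Xi^{-1}(\widehat b-\widehat\Xi\bar w)=\widehat\Xi^{-1}\widehat Z.$$

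Since $\mathbb EZ=0$, the first inequality follows. The second is Lemma 1. ∎

The sample size needed for stable inversion is therefore of the same order as for MC. It depends on the leverage $\kappa$, which is unchanged by invertible linear changes of the actor or critic coordinates. Beyond that size, the bound on $\mathcal E$ is never worse than the corresponding bound for one MC batch, and it decays at the rates of Section 4.2 under their hypotheses. The theorem concerns sampling error only. Any bias in $w$ caused by an imperfect critic or by truncation remains.

## 5 Conclusion

We showed that three exactly IID batches of trajectories can be coupled so that their plain average has the optimal error exponent for smooth periodic simulators with state densities bounded above and below. Two batches reach the exponent 2, and skewness prevents them from going further. For NAC, the construction combines the matrix concentration of Monte Carlo with the accuracy of low-discrepancy sampling.

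The gain is measured in simulator calls. In Theorem 8, the three-batch sampler takes $O(N^{2\alpha+5}\log N)$ inner steps per time step, each involving dense linear algebra. We have not optimized this cost and report no experiments. Finding a fast implementation, and obtaining every order of convergence without periodicity, remain open.

## References

Anonymous. Analysis of natural actor-critic with randomized low-discrepancy sampling. Manuscript, n.d.

S. M. R. Arnold, P. L'Ecuyer, L. Chen, Y.-F. Chen, and F. Sha. Policy learning and evaluation with randomized quasi-Monte Carlo. *AISTATS*, 2022.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

N. S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation in *Journal of Complexity*, 31, 2015.

N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy-Krause. *SODA*, 2025.

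R. V. Craiu and X.-L. Meng. Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Annals of Statistics*, 33, 2005.

J. Dick. Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. *Annals of Statistics*, 39, 2011.

J. Du, J. Dick, Z. Pan, and H. Zhu. Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431, 2026.

R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 174, 2019.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

E. Ezeunala, A. V. Jha, and H. Jiang. Quasi-Monte Carlo beyond Hardy-Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921, 2026.

M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society B*, 77, 2015.

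J. M. Hammersley and K. W. Morton. A new Monte Carlo technique: antithetic variates. *Proceedings of the Cambridge Philosophical Society*, 52, 1956.

C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

V. N. P. Ho and A. B. Owen. Walk on spheres and Array-RQMC. arXiv:2605.12844, 2026.

D. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

S. Kakade. A natural policy gradient. *NeurIPS*, 2001.

L. Kämmerer, S. Kunis, and D. Potts. Interpolation lattices for hyperbolic cross trigonometric polynomials. *Journal of Complexity*, 28, 2012.

J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 1975.

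P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56, 2008.

Y. Li, W. Wang, K. Deng, and J. S. Liu. Stratification and optimal resampling for sequential Monte Carlo. *Biometrika*, 109, 2022.

E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349, Springer, 1988.

A. B. Owen. Scrambled net variance for integrals of smooth functions. *Annals of Statistics*, 25, 1997.

J. Peters, S. Vijayakumar, and S. Schaal. Natural actor-critic. *ECML*, 2005.

G. Smirnov and R. Vershynin. Random sets are close to low-discrepancy sets. arXiv:2607.12263, 2026.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

B. Wang and R. Wang. Joint mixability. *Mathematics of Operations Research*, 41, 2016.
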